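# Anchored Balance Measure for Model-Free Generalized Propensity Score Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the choice of a generalized propensity score (GPS) model for matching when nothing is known about the outcome regression. Zhao and Yang (2021) show that their balance measure finds the optimal GPS if a parametric outcome model is correct or collider bias is negligible. We introduce an anchored balance measure that needs neither condition. For every outcome with finite variance, it consistently selects the most efficient of the correctly specified, unbiased candidates. The selected score is the optimal GPS unless the outcome is degenerate or its regression lies on one of finitely many hyperplanes. No smoothness or convergence rate is required of the outcome regression, and the competing scores may be estimated and misspecified. We also derive the limit law of the matching estimator when the best balanced of $B$ matched samples is kept. Unless the outcome regression is a function of the score, letting $B$ grow gives a normal limit with strictly smaller variance than nearest-neighbor matching on the optimal model, even after optimal augmentation of that model.

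## 1 Introduction

The propensity score of Rosenbaum and Rubin (1983) reduces covariate adjustment to a scalar problem. Imbens (2000) carries the idea over to several treatment levels through the generalized propensity score (GPS). Abadie and Imbens (2016) and Yang et al. (2016) give the large-sample variance of the resulting matching estimators. Bias and variance both depend on which covariates enter the score, so the analyst must choose among models.

The usual advice is to keep predictors of the outcome and drop instruments (Brookhart et al., 2006). Rotnitzky and Smucler (2020) and Waagepetersen et al. (2026) prove corresponding variance comparisons for efficient estimators. Zhao and Yang (2021) turn the advice into an outcome-adjusted balance measure. Their main theorem states that the GPS given the outcome-related covariates, which they call optimal, is selected consistently if it is a candidate and one of two conditions holds. The first is a correct parametric outcome model. The second is that instruments are asymptotically unassociated with the outcome within a treatment arm, which generally fails because treatment is a collider. Their proof treats the candidate scores as known, and they leave the efficiency of the optimal model for matching unproved.

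Other selection methods also use prior information. Shortreed and Ertefaie (2017) use an outcome model. Luo et al. (2024) and Huang (2026) tune a threshold to a known convergence rate. Waagepetersen et al. (2026) require the error of a learned representation to be negligible. Brookhart and van der Laan (2006) and Rothenhäusler (2020) compare candidates with a benchmark known to be unbiased. Such information might seem unavoidable, because separating instruments from weak confounders is a conditional independence problem (Shah and Peters, 2020; Sutherland, 2026).

On efficiency, the closest work is Ulloa-Pérez et al. (2024). They find the smallest variance that matching can reach when a given correct model is augmented with further regressors, and they attain it using a small pilot sample.

We propose a measure that removes both conditions of Zhao and Yang. It first finds an unbiased candidate, the anchor, by comparing prediction errors. It then minimizes an estimated variance among the candidates that agree with the anchor. The second step follows the idea of Rothenhäusler (2020, Corollary 1), with the benchmark now learned from the data. An exact variance identity shows that the minimizer is the optimal GPS, so no conditional independence has to be tested. For bounded outcomes, a finite-sample bound accommodates $e^{o(n)}$ well-separated candidates. Finally, we show that selecting among matched samples by balance takes the variance below the optimum of Ulloa-Pérez et al. (2024).

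Section 2 gives the setting, Section 3 constructs the procedure, and Section 4 states its properties. Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Background

### 2.1 Setup

We observe independent copies of $(X,W,Y)$, where $X\in\mathbb R^d$, $W\in\{1,\dots,T\}$ with $T\ge2$, and $Y=Y(W)$. Fix a level $w$, and write $D=1\{W=w\}$ and $\mu=\mathbb E\,Y(w)$.

**Assumption 1 (Overlap).** Every treatment level has positive probability given $X$, almost surely.

**Assumption 2 (Weak unconfoundedness).** $D\perp Y(w)\mid X$, and $\mathbb E\,Y(w)^2<\infty$.

Let $X_S$ denote the coordinates in $S$. Let $\mathcal O$ be the unknown set of confounders and precision variables, written $\mathcal C\cup\mathcal P$ by Zhao and Yang. The only property of $\mathcal O$ that we need is
$$Y(w)\perp X\mid X_{\mathcal O}.\tag{1}$$
Thus $m=\mathbb E\{Y(w)\mid X\}$ and $\sigma^2=\operatorname{Var}\{Y(w)\mid X\}$ are functions of $X_{\mathcal O}$. The *optimal GPS* is $p_*=\mathbb E(D\mid X_{\mathcal O})$. Dependence among the covariates is unrestricted.

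### 2.2 Matching on a scalar score

Given a scalar matching variable and $N$ units, each unit borrows the outcome of the nearest unit with $D=1$. A unit with $D=1$ is its own match. If $M_i$ units borrow from unit $i$, the estimator of $\mu$ is $N^{-1}\sum_iM_iY_i$.

For a correct score $p$ that removes confounding and is fitted by maximum likelihood, the asymptotic variance in Zhao and Yang (2021, Theorem 2) has the form
$$\operatorname{Var}Y(w)+\mathbb E\big[g(p)\operatorname{Var}\{Y(w)\mid p\}\big]-c^{\mathsf T}\mathcal I^{-1}c,\qquad g(p)=\frac{3}{2p}-\frac p2-1.\tag{2}$$
Here $\mathcal I$ is the information matrix, and $c$ is defined in Section 4. Note that $g>0$ on $(0,1)$.

## 3 Model Selection

### 3.1 Types of candidate models

Candidate $k\in\{1,\dots,K\}$ consists of a covariate set $S_k$, a fitted score $\hat p_k$, and its population version $p_k$, a function of $X_{S_k}$.

**Assumption 3 (Candidates).** All $p_k$ and $\hat p_k$ take values in $[\eta,1]$ for some $\eta>0$. One candidate, labeled $*$, has covariate set $\mathcal O$ and population score $p_*$.

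Let $\Phi$ be the unit-norm feature map of the Gaussian kernel $\exp(-|x-x'|^2)$. Put $m_k=\mathbb E(Y\mid X_{S_k},D=1)$ and
$$\theta_k=\mathbb E\frac{DY}{p_k},\qquad R_k=\mathbb E\{D(Y-m_k)^2\},\qquad G_k=\Big\|\mathbb E\Big\{\Big(\frac D{p_k}-1\Big)\Phi(X_{S_k})\Big\}\Big\|,$$
$$V_k=\mathbb E\Big[\frac D{p_k}\big\{(Y-\theta_k)^2+g(p_k)(Y-m_k)^2\big\}\Big].$$
The quantity $G_k$ is a kernel discrepancy (Gretton et al., 2012). Theorem 2 will identify $V_k$ as the variance attained by well-balanced matching on candidate $k$, and efficiency below refers to $V_k$.

We call candidate $k$

- *correct* if $p_k=\mathbb E(D\mid X_{S_k})$;
- *admissible* if it is correct and $\theta_k=\mu$;
- *balancing* if it is correct and $\mathbb E(D/p_k\mid X_{\mathcal O})=1$.

The Gaussian kernel has a positive Fourier transform, so $k$ is correct exactly when $G_k=0$.

**Lemma 1.** *Suppose Assumptions 1–3 hold.*

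*(a) We have $R_k-R_*=\mathbb E\{D(m_k-m)^2\}$. A correct candidate with $R_k=R_*$ is admissible.*

*(b) A balancing candidate is admissible and satisfies*
$$V_k-V_*=\mathbb E\Big\{\frac{D}{p_k}\,g(p_k)(m_k-m)^2\Big\}+\frac32\,\mathbb E\Big\{D\sigma^2\Big(\frac1{p_k}-\frac1{p_*}\Big)^2\Big\}.\tag{3}$$

The first term of (3) is the cost of omitting precision variables, and the second is the cost of including instruments. The identity is a matching analogue of the comparisons of Rotnitzky and Smucler (2020).

**Assumption 4 (No exact cancellation).** Every admissible candidate is balancing, and $\sigma^2>0$ almost surely.

**Remark 1.** We have $\theta_k-\mu=\mathbb E[\{\mathbb E(D/p_k\mid X_{\mathcal O})-1\}m]$. Hence, for any law of $(X,W)$, the first part of Assumption 4 fails only if $m$ lies on one of at most $K-1$ closed hyperplanes of $L^2(X_{\mathcal O})$. The assumption does not limit the size of collider bias.

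### 3.2 Anchored balance measure

Take a selection sample of size $2n$. On the first half, regress $Y$ on $X_{S_k}$ among units with $D=1$ to obtain $\hat m_k$. Its error is
$$\mathcal E_k=\mathbb E\{D(\hat m_k-m_k)^2\mid\text{first half}\}.$$
Nearest-neighbor regression gives $\mathcal E_k\to_p0$ for every law with finite second moment (Stone, 1977). Requiring this convergence therefore places no restriction on the distribution of the data.

Let $\mathbb P_n$ and $\|\cdot\|_n$ be the average and the empirical $L^2$ norm on the second half. Define $\hat\theta_k,\hat R_k,\hat G_k,\hat V_k$ by substituting $\mathbb P_n,\hat p_k,\hat m_k,\hat\theta_k$ for $\mathbb E,p_k,m_k,\theta_k$. The scores $\hat p_k$ may be fitted on both halves.

The *anchor* $\hat k_0$ minimizes
$$\mathtt{ANC}(k)=\hat R_k+\delta_n\hat G_k+\lambda_n|S_k|/d.$$
The selected model $\hat k$ minimizes the *anchored balance measure*
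$$\mathtt{ABM}(k)=\hat V_k+\delta_n\big(\hat G_k+|\hat\theta_k-\hat\theta_{\hat k_0}|\big).$$
The anchor may contain instruments, since its only task is to be unbiased. The terms multiplied by $\delta_n$ do not involve $\hat m_k$, which is why the regressions need no rate.

### 3.3 Choosing among matched samples

Take an independent analysis sample of size $N$. We let $n\to\infty$ at any speed, so selection may use a vanishing fraction of the data. For candidate $k$, proceed as follows.

1. Refit the model and sort the units by fitted score, breaking ties by index. Cut the list into $J=\lfloor\sqrt N\rfloor$ consecutive blocks with fixed sizes $n_j$ that differ by at most one. Let $j(i)$ be the block of unit $i$.
2. For $b=1,\dots,B$, draw independent uniform variables $U_i^{(b)}$ on $(0,1)$ and match on $j(i)+U_i^{(b)}/2$. Call the resulting weights $M_i^{(b)}$.
3. Let $\hat b$ minimize $|\sum_i(M_i^{(b)}-1)\hat m_k(X_i)|$, and report $\hat\mu_{k,B}=N^{-1}\sum_iM_i^{(\hat b)}Y_i$.

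The $B$ matching variables agree with the ordering by fitted score except within blocks. Step 3 uses the prognostic balance diagnostic of Hansen (2008) and Stuart et al. (2013), in the manner of best-choice rerandomization (Morgan and Rubin, 2012; Wang and Li, 2023). No outcome of the analysis sample is used to choose the matched sample.

## 4 Theoretical Properties

**Assumption 5 (Score fits and tuning).** $\lambda_n=1/\log n$, $\delta_n\to\infty$, and $\delta_n(n^{-1/2}+\|\hat p_k-p_k\|_n)=o_p(\lambda_n)$ for every $k$.

This holds with $\delta_n=n^{1/3}$ for root-$n$ fits, whether or not the models are correct. Define
$$\mathscr G=\{k:\ k\text{ is admissible and }V_k\le V_*\}.$$

**Theorem 1 (Model-free selection consistency).** *Suppose Assumptions 1–3 hold. In parts (i) and (ii), the law and the candidates are fixed and Assumption 5 holds.*

*(i) Let $\mathcal E_k\to_p0$ for every $k$. With probability tending to one, $\hat k$ is admissible and minimizes $V_k$ among admissible candidates, so $\hat k\in\mathscr G$. Under Assumption 4, every $k\in\mathscr G$ has $p_k=p_*$ and $m_k=m$ almost surely, and hence*
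$$\mathbb P\big(p_{\hat k}=p_*\ \text{ and }\ m_{\hat k}=m\big)\to1.$$

*(ii) Let $\mathcal E_*=o_p(1/\log n)$ and $\mathbb E|Y(w)|^{2+\gamma}<\infty$ for some $\gamma>0$. Suppose that $m_k=m$ implies $S_k\supseteq\mathcal O$. Then, without Assumption 4, $\mathbb P(S_{\hat k_0}=\mathcal O,\ p_{\hat k_0}=p_*)\to1$.*

*(iii) Let $|Y|\le1$ and $|\hat m_k|\le1$, with $n,K,d$ arbitrary. Let $\Delta\in(0,1]$ be a lower bound for the positive values among $G_k+R_k-R_*$, $G_k+|\theta_k-\mu|$ and, for admissible $k$, $V_k-V_*$. There is $c_0>0$, depending only on $\eta$, such that if $\delta_n\ge1/(c_0\Delta)$ and $0\le\lambda_n\le c_0\Delta$, then*
$$\mathbb P(\hat k\notin\mathscr G)\le\mathbb P(\mathcal E_*>c_0\Delta)+\mathbb P\Big(\max_k\|\hat p_k-p_k\|_n>\frac{c_0\Delta}{\delta_n}\Big)+8K\exp\Big(-\frac{c_0n\Delta^2}{\delta_n^2}\Big).$$

**Remark 2.** Part (i) is the main result. The selected score is the optimal GPS, and the selected covariates determine the mean outcome. If Assumption 4 fails, the selected model is still unbiased and at least as efficient as the optimal one. Part (ii) recovers the exact covariate set, as in Zhao and Yang (2021, Theorem 1(i)), with a logarithmic rate in place of a parametric model.

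**Remark 3.** In part (iii), only the regression for the optimal model has to be consistent. Suppose that it is, that $\Delta$ is bounded below, and that the score errors are uniformly $O_p\{(\log K/n)^{1/2}\}$. Then $\delta_n=(n/\log K)^{1/3}$ gives $\mathbb P(\hat k\in\mathscr G)\to1$ whenever $\log K=o(n)$, in any dimension.

Part (i) uses Assumption 4, and it tolerates extra covariates that change neither the score nor the regression. Neither qualification can simply be dropped, whatever rule is used. In the next statement, $\mathcal O$ is the smallest set satisfying (1).

**Proposition 1.** *Even with $d=K=2$, known scores and binary outcomes:*

*(a) no rule has $\mathbb P(S_{\hat k}=\mathcal O)\to1$ under every law satisfying Assumptions 1–4;*

*(b) no rule has $\mathbb P(p_{\hat k}=p_*)\to1$ under every law satisfying Assumptions 1–3.*

This proposition only marks the limits of Theorem 1. Its mechanism is the known hardness of conditional independence testing (Shah and Peters, 2020; see Sutherland, 2026, for the pointwise problem).

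We turn to the matching estimator.

**Assumption 6 (Regular score models).** For some $C,\gamma>0$, we have $\mathbb E\{|Y(w)|^{2+\gamma}\mid X\}\le C$ and $|\hat m_k|\le C$. Each admissible candidate is a family $p_\beta(X_{S_k})\in[0,1]$, $\beta\in\mathbb R^q$, with $p_k=p_{\beta_0}$. On a neighborhood of $\beta_0$:

- (a) The first two derivatives of $p_\beta$ in $\beta$ exist and are uniformly bounded.
- (b) The variables $p_\beta(X_{S_k})$ have uniformly bounded densities. The density of $p_k$ is positive almost everywhere on an interval and zero elsewhere.
- (c) For some $v$, the functions $p_\beta$ induce at most $N^v$ weak orderings of any $N\ge2$ points.
- (d) The estimator $\hat\beta$ is computed from $(X_{S_k,i},W_i)_{i\le N}$, and $\sqrt N(\hat\beta-\beta_0)=N^{-1/2}\sum_i\psi(X_{S_k,i},W_i)+o_p(1)$, with $\mathbb E(\psi\mid X_{S_k})=0$ and $\mathbb E|\psi|^2<\infty$.

Condition (c) holds for multinomial logit models, because the sets $\{(x,x'):p_\beta(x)\le p_\beta(x')\}$ form a VC class (Karpinski and Macintyre, 1997). No continuity of $m$ or of $\mathbb E(m\mid p_k)$ is assumed.

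For admissible $k$, let $\dot p_k$ be the gradient at $\beta_0$. Put $r_k=m_k-\mathbb E(m_k\mid p_k)$, $c_k=\mathbb E(r_k\dot p_k/p_k)$ and
$$\tau_{0k}^2=\operatorname{Var}\Big\{\Big(\frac D{p_k}-1\Big)r_k-c_k^{\mathsf T}\psi\Big\},\qquad\tau_{1k}^2=\frac12\,\mathbb E\Big\{\Big(\frac1{p_k}-p_k\Big)r_k^2\Big\}.$$
Thus $\tau_{1k}>0$ unless $m_k$ is a function of $p_k$.

**Theorem 2 (Limit law after selection by balance).** *Fix the law and the candidates. Suppose Assumptions 1–3 and 6 hold and $\mathcal E_k\to_p0$ for every $k$. Let $k$ be admissible.*

*(i) For fixed $B$,*
$$\sqrt N(\hat\mu_{k,B}-\mu)\to_dV_k^{1/2}Z+L_B,$$
*where $L_B$ is the element of smallest absolute value among $\tau_{0k}Z_0+\tau_{1k}Z_b$, $1\le b\le B$, and $Z,Z_0,\dots,Z_B$ are independent standard normal variables.*

*(ii) If $\tau_{1k}>0$, $B\to\infty$ and $B=o(N^{1/16})$, then $\sqrt N(\hat\mu_{k,B}-\mu)\to_d\mathcal N(0,V_k)$.*

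*(iii) Suppose also that Assumptions 4 and 5 hold and $\tau_{1*}>0$. For $B$ as in (ii),*
$$\sqrt N(\hat\mu_{\hat k,B}-\mu)\to_d\mathcal N(0,V_*),\qquad\hat V_{\hat k}\to_pV_*=\min_{k\ \mathrm{admissible}}V_k.$$
*If these conditions hold at two levels $w\ne w'$, the difference of the two estimators is asymptotically normal about the average treatment effect, with variance $V_*(w)+V_*(w')-2\operatorname{Cov}\{m(w,X),m(w',X)\}$.*

**Remark 4.** For maximum likelihood, $\psi=\mathcal I^{-1}\dot\ell$, where the likelihood score satisfies $\mathbb E(D\dot\ell\mid X_{\mathcal O})=\dot p_*$. Hence $\tau_{0*}^2=\mathbb E\{(1/p_*-1)r_*^2\}-c_*^{\mathsf T}\mathcal I^{-1}c_*$, and $B=1$ reproduces (2). The variances compare as follows, with the second row being the one-arm form of Ulloa-Pérez et al. (2024, Corollary 1).

| Matching with one neighbor | Asymptotic variance |
|---|---|
| Optimal model (Zhao and Yang, 2021) | $V_*+\tau_{1*}^2+\tau_{0*}^2$ |
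| Optimal model, optimally augmented | $V_*+\tau_{1*}^2$ |
| Theorem 2(iii), with $\mathcal O$ unknown | $V_*$ |

For example, let the score be close to $1/3$ and the outcome be nearly determined by a precision variable. The second row is then about $7/3$ times the third.

## 5 Discussion

The optimal GPS can be selected without an outcome model and without any bound on collider bias. Comparing matched samples by balance then removes a variance component that augmentation of the score model leaves in place.

The limit statements are pointwise, and weak confounders can be missed in finite samples, as $\Delta$ in Theorem 1(iii) indicates. Like Zhao and Yang, we need the optimal model to be a candidate, and we also keep the scores away from zero. Theorem 2 concerns the blocked matching variable of Section 3.3 rather than the raw fitted score. The variance $V_*$ is not the semiparametric bound, and estimators with a growing number of matches can do better (He and Han, 2023). We report no numerical study, and finite-sample tuning remains to be examined.

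# Supplementary Material

## S.1 Notation and Standard Results

The constant $C$ may change between occurrences. Suprema are understood in outer probability. We use the inequalities of Hoeffding, Bernstein and Dudley (Vershynin, 2018, Theorems 2.2.6, 2.8.1 and 8.1.3), together with four facts.

- **(F1)** The average of $n$ independent centered vectors of norm at most $b$ in a separable Hilbert space exceeds $t$ in norm with probability at most $2\exp\{-nt^2/(2b^2)\}$ (Pinelis, 1994, Theorem 3.5).
- **(F2)** If a uniformly bounded class realizes at most $L$ vectors on any $N$ points, then $\mathbb E\sup_f|\mathbb P_Nf-\mathbb Ef|\le C\{\log(2L)/N\}^{1/2}$. This follows by symmetrization.
- **(F3)** A continuous convex function of a sum sampled without replacement has no larger mean than under sampling with replacement (Hoeffding, 1963, Theorem 4).
- **(F4)** Let $\Xi=\sum_j\xi_j$ be a sum of independent centered vectors in $\mathbb R^2$, and let $\tilde\Xi$ be centered Gaussian with the same covariance. Lindeberg's replacement argument gives $|\mathbb E\phi(\Xi)-\mathbb E\phi(\tilde\Xi)|\le C\|\phi'''\|_\infty\sum_j\mathbb E|\xi_j|^3$.

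## S.2 Proofs

### Proof of Lemma 1

By Assumption 2, $Y$ has mean $m$ and variance $\sigma^2$ given $X$ and $D=1$. In particular, $m_*=m$.

(a) The identity is Pythagoras' theorem. If $R_k=R_*$, then $m_k=m$ almost surely, by overlap. If $k$ is also correct, then $\theta_k=\mathbb E\,m_k=\mu$.

(b) A balancing candidate satisfies $\mathbb E(Df/p_k)=\mathbb Ef$ for every integrable function $f$ of $X_{\mathcal O}$. Taking $f=m$ gives $\theta_k=\mu$. Taking $f=\sigma^2+(m-\mu)^2$ and $f=\sigma^2$ gives
$$V_k=\operatorname{Var}Y(w)+\mathbb E\Big\{\frac D{p_k}g(p_k)(m_k-m)^2\Big\}+\frac32\,\mathbb E\frac{D\sigma^2}{p_k^2}-\frac12\,\mathbb E(D\sigma^2)-\mathbb E\sigma^2.$$
Candidate $*$ is balancing, so the same formula holds for it. Taking $f=\sigma^2/p_*$ gives $\mathbb E\{D\sigma^2/(p_kp_*)\}=\mathbb E(D\sigma^2/p_*^2)$. Subtracting the two formulas now yields (3). ∎

### Proof of Theorem 1

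**Part (i).** The map $p\mapsto1/p$ is Lipschitz on $[\eta,1]$. By the Cauchy–Schwarz and Chebyshev inequalities,
$$|\hat G_k-G_k|+|\hat\theta_k-\theta_k|=O_p(n^{-1/2}+\|\hat p_k-p_k\|_n)=o_p(\lambda_n/\delta_n).\tag{S.1}$$
Conditional Markov gives $\|D(\hat m_k-m_k)\|_n\to_p0$, so $\hat R_k\to_pR_k$. The weights $1/\hat p_k$ and $g(\hat p_k)/\hat p_k$ are bounded and converge in $\|\cdot\|_n$. Truncating the integrable squares that they multiply shows that $\hat V_k\to_pV_k$.

Therefore $\mathtt{ANC}(k)$ tends in probability to $R_k$ if $k$ is correct, and to infinity otherwise. By Lemma 1(a), the anchor is admissible with probability tending to one. Then (S.1) gives $\delta_n|\hat\theta_{\hat k_0}-\mu|\to_p0$. It follows that $\mathtt{ABM}(k)$ tends to $V_k$ if $k$ is admissible, and to infinity otherwise. This proves the first claim.

Under Assumption 4, any $k\in\mathscr G$ is balancing, so both terms of (3) vanish. Overlap gives $p_k<1$, and hence $g(p_k)>0$. Since $\sigma^2>0$ and $\mathbb E(D\mid X)>0$, we obtain $m_k=m$ and $p_k=p_*$ almost surely.

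**Part (ii).** Put $\varepsilon_k=Y-m_k$, $t_k=\|D(\hat m_k-m_k)\|_n$ and $\xi_k=\mathbb P_n\{D\varepsilon_k(\hat m_k-m_k)\}/t_k$, with $0/0=0$. Condition on the first half and on all $(X_{S_k,i},D_i)$. The second moment of $\xi_k$ is then at most
$$n^{-1}\max_iD_i\operatorname{Var}(Y_i\mid X_{S_k,i},D_i=1)=O_p(n^{-\gamma/(2+\gamma)}).$$
Moreover,
$$\hat R_k-\mathbb P_n(D\varepsilon_k^2)=t_k^2-2t_k\xi_k\in[-\xi_k^2,\ 2t_k^2+\xi_k^2],$$
and $t_*^2=o_p(\lambda_n)$. With (S.1), this gives
$$\mathtt{ANC}(k)-\mathtt{ANC}(*)\ge\mathbb P_n\{D(\varepsilon_k^2-\varepsilon_*^2)\}+\delta_nG_k+\lambda_n\frac{|S_k|-|\mathcal O|}{d}-o_p(\lambda_n).$$
If $G_k>0$, the right side diverges. If $m_k\ne m$, its first term has a positive limit. Otherwise its first two terms vanish and $S_k\supseteq\mathcal O$, so it is positive with probability tending to one unless $S_k=\mathcal O$. A correct candidate with $S_k=\mathcal O$ has $p_k=p_*$.

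**Part (iii).** Let $t=c_1\Delta/\delta_n$, with $c_1$ to be chosen. Condition on the first half, and apply (F1) for every $k$ to the averages of
$$\Big(\frac D{p_k}-1\Big)\Phi(X_{S_k}),\quad\frac{DY}{p_k},\quad D(Y-\hat m_k)^2,\quad\frac D{p_k}\{(Y-\theta_k)^2+g(p_k)(Y-\hat m_k)^2\}.$$
All are within $t$ of their means, except with probability at most $8K\exp(-nt^2/C)$. The third mean is $R_k+\mathcal E_k$, and the fourth lies in $[V_k,V_k+C\mathcal E_k]$.

Suppose in addition that $\mathcal E_*\le c_1\Delta$ and $\max_k\|\hat p_k-p_k\|_n\le t$. Replacing $p_k,\theta_k$ by their estimates changes each average by at most $Ct$. Put $u=\Delta/10$. If $c_1$ is small enough in terms of $\eta$, and $\delta_n\ge1$, then for all $k$,
$$\delta_n|\hat G_k-G_k|\le u,\quad\delta_n|\hat\theta_k-\theta_k|\le u,\quad\hat R_k\ge R_k-u,\quad\hat V_k\ge V_k-u,$$
while $\hat R_*\le R_*+u$ and $\hat V_*\le V_*+u$. Choose $c_0\le\min(c_1,c_1^2/C,1/10)$ with $1/c_0>V_*+1$. This is possible because $V_*$ is bounded in terms of $\eta$.

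Now $\mathtt{ANC}(*)\le R_*+3u$, whereas $\mathtt{ANC}(k)\ge R_*+\Delta-2u$ whenever $G_k+R_k-R_*>0$. The anchor is therefore admissible, and $\mathtt{ABM}(*)\le V_*+4u$. An inadmissible $k$ has $\mathtt{ABM}(k)\ge\delta_n\Delta-3u>V_*+4u$, because $\hat V_k\ge0$. An admissible $k\notin\mathscr G$ has $\mathtt{ABM}(k)\ge V_*+\Delta-u$. Hence $\hat k\in\mathscr G$. ∎

### Proof of Proposition 1

Let $X^{(1)}=U$ be uniform on $[0,1]$ and $X^{(2)}=2Z_1+Z_2$, with $Z_1,Z_2,Y(w)\in\{\pm1\}$. Let $Z_1$ be a fair sign independent of $(U,Z_2,Y(w))$. Set
$$\mathbb P\{D=1\mid X,Y(w)\}=(1+U)/3+\alpha Z_1,$$
with $\alpha=0$ for (a) and $\alpha=1/8$ for (b). Candidates 1 and 2 are the true scores given $X^{(1)}$ and given $X$. They are the same functions under all laws below.

For a nonconstant function $\xi:[0,1]\to\{\pm1\}$, let $P_\xi$ make $Z_2$ and $Y(w)$ independent given $U$, each with mean $\xi(U)/2$. Then $\mathcal O=\{1\}$. For an interval $I\subset[0,1/4]$, define $Q_{\xi,I}$ in the same way, except that each unit with $U\in I$ uses its own unobserved fair sign in place of $\xi(U)$. Then $m=Z_2/4$ on $\{U\in I\}$, and $\mathcal O=\{1,2\}$. All these laws satisfy Assumptions 1–3, and they satisfy Assumption 4 when $\alpha=0$.

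Suppose a rule consistently selects candidate 2 under every $Q_{\xi,I}$. Start with $N_0=1$ and with $\xi_0=1$ on $[0,1/2]$ and $-1$ elsewhere. At stage $l\ge1$, choose an interval $I_l\subset[0,1/4]$ of length $2^{-l}/(10N_{l-1})$, disjoint from the earlier ones. Choose a sample size $N_l>N_{l-1}$ at which the rule selects 2 with probability at least $0.9$ under $Q_{\xi_{l-1},I_l}$.

Split $I_l$ into $10N_l^2$ equal cells and give the cells independent fair signs. The resulting mixture of $N_l$-samples can be coupled with a sample from $Q_{\xi_{l-1},I_l}$ unless two units share a cell, which has probability at most $0.1$. Some choice of signs therefore defines $\xi_l$, equal to $\xi_{l-1}$ off $I_l$, such that the rule selects 2 with probability at least $0.8$ under $P_{\xi_l}$.

The limit $\xi$ differs from $\xi_l$ on a set of measure at most $1/(10N_l)$. Under $P_\xi$, the rule thus selects 2 with probability at least $0.7$ at every $N_l$, although $\mathcal O=\{1\}$. ∎

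### Two lemmas for Theorem 2

Fix an admissible $k$, and write $p=p_k$ and $p_i=p(X_i)$. Let $f_N$ be nonrandom, uniformly bounded functions of $X_{S_k}$ that converge in $L^2$ to $f$. Put
$$f_i=f_N(X_i),\qquad r=f-\mathbb E(f\mid p),\qquad c=\mathbb E(r\dot p/p).$$
Bars denote block averages, and $\bar f^{\,1}_j$ is the average over units of block $j$ with $D=1$. We split the imbalance as
$$I^{(b)}(f_N)=N^{-1/2}\sum_i(M_i^{(b)}-1)f_i=\Lambda(f_N)+\Xi^{(b)}(f_N),\qquad\Lambda(f_N)=N^{-1/2}\sum_i\Big(\frac{D_i}{\bar D_{j(i)}}-1\Big)f_i.$$
The term $\Lambda$ is the imbalance under subclassification weights, which Wang et al. (2016) study with a growing number of strata. We need its exact expansion for a merely measurable $f$.

**Lemma 2.** *With probability tending to one, $\min_j\bar D_j\ge\eta/2$. Moreover $\|\bar D_{j(\cdot)}-p\|_N\to_p0$, $\|\bar f^{\,1}_{j(\cdot)}-\mathbb E(f\mid p)\|_N\to_p0$, and*
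$$\Lambda(f_N)=N^{-1/2}\sum_i\Big\{\Big(\frac{D_i}{p_i}-1\Big)r_i-c^{\mathsf T}\psi_i\Big\}+o_p(1).$$

*Proof.* Fix $H$. For $|h|\le H$, form the blocks from
$$s_h=p_{\beta_0+h/\sqrt N}=p+N^{-1/2}h^{\mathsf T}\dot p+O(N^{-1}).$$
All bounds below are uniform in $h$. Let $\omega_j$ be the range of $s_h$ in block $j$. Then $\sum_j\omega_j\le1$, and the range of $p$ in block $j$ is at most $\omega_j+CN^{-1/2}$.

**Step 1 (A uniform law).** Let $\mathcal U$ consist of the functions that equal $+1$ or $-1$ on each of at most $2J$ disjoint intervals and vanish elsewhere. By Assumption 6(c), the functions $u(s_h)$ realize at most $N^v\{2(N+1)^2\}^{2J}$ vectors. For bounded $\phi$, (F2) gives
$$\sup_{h,\ u\in\mathcal U}\big|(\mathbb P_N-\mathbb E)\{\phi\,u(s_h)\}\big|=o_p(N^{-1/5}).\tag{S.2}$$
Take $\phi=1$ and use the density bound. With probability tending to one, for all $h$, all $\epsilon\ge0$ and all sets $F$ of at most $2J$ points,
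$$\mathbb P_N\{\operatorname{dist}(s_h,F)\le\epsilon N^{-1/2}\}\le C\epsilon+N^{-1/5}.\tag{S.3}$$

**Step 2 (Block averages).** We first show that
$$\sup_{h,\ u\in\mathcal U}|\mathbb E\{r\,u(s_h)\}|\to0.\tag{S.4}$$
Choose a function $\zeta$ with finitely many values $z_l$ and $|\zeta-\dot p|\le\epsilon$. We have $u(s_h)=u(p+N^{-1/2}h^{\mathsf T}\zeta)$ unless $s_h$ is within $\{H\epsilon+o(1)\}N^{-1/2}$ of an interval endpoint. That event has probability at most $C\epsilon+o(1)$.

Let $\rho_l\in L^1(\mathbb R)$ be the density of the signed measure $\mathbb E[r1\{\zeta=z_l,\ p\in\cdot\}]$. Since $\mathbb E(r\mid p)=0$, we have $\sum_l\rho_l=0$. A change of variables gives
$$|\mathbb E\{r\,u(p+N^{-1/2}h^{\mathsf T}\zeta)\}|\le\sum_l\|\rho_l(\cdot-N^{-1/2}h^{\mathsf T}z_l)-\rho_l\|_{L^1}.$$
The right side tends to zero uniformly, by continuity of translation in $L^1$. This proves (S.4).

Next, let $\mathcal S_j$ be any initial segment of block $j$ in the sorted order. Every unit whose score lies strictly between the extreme scores of $\mathcal S_j$ belongs to $\mathcal S_j$. Apply (S.2) and (S.4) with $u=\pm1$ on these open intervals, and apply (S.3) with $\epsilon=0$ to their endpoints. Uniformly over the segments,
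$$N^{-1}\sum_j\Big|\sum_{i\in\mathcal S_j}r_i\Big|=o_p(1).$$
Choose a Lipschitz function $\chi$ with $\mathbb E|\mathbb E(f\mid p)-\chi(p)|\le\epsilon$. Then $\mathbb P_N|f_N-r-\chi(p)|\le\epsilon+o_p(1)$. Also $N^{-1}\sum_i|p_i-\bar p_{j(i)}|=O(N^{-1/2})$. Hence
$$N^{-1}\sum_j\Big|\sum_{i\in\mathcal S_j}\{f_i-\chi(\bar p_j)\}\Big|\le\epsilon+o_p(1).$$
Define
$$a_i(h)=\frac{f_i-\bar f_{j(i)}}{\bar p_{j(i)}},\qquad\Gamma_j=\frac1{n_j}\max_{\mathcal S_j}\Big|\sum_{i\in\mathcal S_j}a_i(h)\Big|.$$
Use the last bound for whole blocks and for the maximizing segments, and let $\epsilon\to0$. Since all quantities are bounded,
$$\|\bar f_{j(\cdot)}-\mathbb E(f\mid p)\|_N=o_p(1),\qquad\varrho_N:=\sup_h\|a(h)-r/p\|_N=o_p(1),\qquad J^{-1}\sum_j\Gamma_j=o_p(1).\tag{S.5}$$

**Step 3 (Linearization).** Put $e_i=D_i-p_i$, $A_j=\sum_{j(i)=j}e_ia_i$ and $F_j=\sum_{j(i)=j}p_ia_i$. Then
$$\Lambda(f_N)=N^{-1/2}\sum_j\frac{\bar p_j}{\bar D_j}(A_j+F_j),\qquad\bar f^{\,1}_j-\bar f_j=\frac{\bar p_j(A_j+F_j)}{n_j\bar D_j}.$$
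The $a_i$ sum to zero in each block, so $|F_j|\le C(\sqrt N\omega_j+1)$ and $\sum_j|F_j|\le C\sqrt N$.

Condition on all $X_{S_k,i}$. The $e_i$ are independent and centered, and $h$ produces at most $N^v$ partitions. Hoeffding's inequality and a union bound give
$$\max_j|\bar e_j|=O_p(N^{-1/4}\log^{1/2}N),\qquad\max_j|A_j|=O_p(N^{1/4}\log^{1/2}N).$$
Together with (S.5), these bounds prove all claims except the expansion. They also allow us to use $\bar p_j/\bar D_j=1-\bar e_j/\bar p_j+O(\bar e_j^2)$, which yields
$$\Lambda(f_N)=N^{-1/2}\sum_j(A_j+F_j)-N^{-1/2}\sum_j\bar e_jA_j/\bar p_j+o_p(1).$$
For a fixed partition, the terms $\bar e_jA_j/\bar p_j$ are independent. Each is a product of two variables with bounded sub-Gaussian norms, so it has bounded sub-exponential norm. Its mean is
$$(n_j\bar p_j)^{-1}\sum_{j(i)=j}p_i(1-p_i)a_i=O(\omega_j+N^{-1/2}).$$
Bernstein's inequality and a union bound show that their sum is $O_p\{(J\log N)^{1/2}\}=o_p(\sqrt N)$.

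**Step 4 (The drift).** By the expansion of $s_h$ and (S.5),
$$N^{-1/2}\sum_jF_j=N^{-1/2}\sum_is_h(X_i)a_i-h^{\mathsf T}c+o_p(1).$$
Summation by parts within blocks bounds the first term on the right by $C\sum_j\omega_j\Gamma_j$. Blocks with $\Gamma_j\le\epsilon$ contribute at most $C\epsilon$. By (S.5), there are $o_p(J)$ other blocks, which we call exceptional.

For each exceptional block, take the open interval spanned by its scores and shorten it at both ends by $\sup|s_h-p|\le CN^{-1/2}$. The union $\Omega$ of these intervals lies in the support of $p$. A unit with $p_i\in\Omega$ belongs to an exceptional block, so $\mathbb P_N(p\in\Omega)=o_p(1)$. By (S.2) with $h=0$, the law of $p$ gives $\Omega$ mass $o_p(1)$.

The density of $p$ is positive almost everywhere on its bounded support, so $\Omega$ has Lebesgue measure $o_p(1)$. The shortening removed a total length of $o_p(J)N^{-1/2}$. Thus the exceptional $\omega_j$ sum to $o_p(1)$, and
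$$N^{-1/2}\sum_jF_j=-h^{\mathsf T}c+o_p(1).$$

**Step 5 (The stochastic term).** If $|h-h'|\le\epsilon$, every score and every order statistic moves by at most $C\epsilon N^{-1/2}$. A unit that changes block is therefore within $2C\epsilon N^{-1/2}$ of the largest score of some block. By (S.3), such units form a fraction at most $C\epsilon+N^{-1/5}$. The block sizes are fixed, so
$$\|a(h)-a(h')\|_N^2\le C(\epsilon+N^{-1/5}).$$
The covering number of $\{a(h)\}$ at radius $t$ is thus at most $(C/t)^{2q}$ for $t\ge CN^{-1/10}$, and at most $N^v$ for every $t$. Given all $X_{S_k,i}$, Dudley's inequality bounds the mean of $\sup_h|N^{-1/2}\sum_ie_i\{a_i(h)-r_i/p_i\}|$ by
$$C\int_0^{2\varrho_N}\log^{1/2}(C/t)\,dt+CN^{-1/10}\log^{1/2}N=o_p(1).$$

Steps 3–5 give $\Lambda(f_N)=N^{-1/2}\sum_ie_ir_i/p_i-h^{\mathsf T}c+o_p(1)$, uniformly in $|h|\le H$. Substitute the tight sequence $h=\sqrt N(\hat\beta-\beta_0)$ and let $H\to\infty$. ∎

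**Lemma 3.** *Let $\mathcal D$ be generated by $(X_i,W_i)_{i\le N}$, and work on the event $\min_j\bar D_j\ge\eta/2$.*

*(a) Given $\mathcal D$, the variables $\Xi^{(b)}(f_N)$ are independent and identically distributed over $b$. Each is a sum of independent centered block terms whose third absolute moments total at most $CN^{-1/4}$. Its conditional variance tends in probability to $\frac12\mathbb E\{(1/p-p)r^2\}$.*

*(b) If $B=o(\sqrt N)$ and $\phi(X)$ is bounded, then $\max_{b,i}M_i^{(b)}=o_p(\sqrt N)$ and*
$$\max_b\Big|N^{-1}\sum_i(M_i^{(b)})^2\phi(X_i)-\mathbb E\Big[\frac Dp\{1+g(p)\}\phi\Big]\Big|\to_p0.$$

*Proof.* Moments are conditional on $\mathcal D$. Distances within a block are below $1/2$ and distances between blocks exceed $1/2$. Matches therefore stay within blocks, and different blocks are independent.

Let block $j$ have $\nu=n_j\bar D_j$ units with $D=1$. Their weights are exchangeable and sum to $n_j$, so each has mean $1/\bar D_j$. Given the uniform variables of these units, $M_i-1$ is binomial with parameters $n_j-\nu$ and $\ell_i$, where $\ell_i$ is the length of the Voronoi cell of $U_i$ in $(0,1)$.

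This length is at most the sum of two uniform spacings, so $\mathbb EM_i^4\le C$. Given that $U_i$ is neither the smallest nor the largest, $2\ell_i$ has the $\mathrm{Beta}(2,\nu-1)$ law. Hence $\mathbb E\ell_i^2=3/(2\nu^2)+O(\nu^{-3})$, while $\mathbb E\ell_i=1/\nu$ by exchangeability. With $\kappa=(n_j-\nu)/\nu$,
$$v_j:=\operatorname{Var}M_i=\kappa+\kappa^2/2+O(1/\nu)=(\bar D_j^{-2}-1)/2+O(N^{-1/2}).\tag{S.6}$$

(a) For these units put $\alpha_i=M_i-1/\bar D_j$. The $\alpha_i$ are exchangeable and sum to zero, so
$$\operatorname{Var}\sum_i\alpha_if_i=\frac{\nu}{\nu-1}\,v_j\sum_i(f_i-\bar f^{\,1}_j)^2.$$
Summing over blocks and using (S.6) and Lemma 2 gives the variance limit.

Given their multiset, the $\alpha_i$ are in uniformly random order. The fourth moment of $\sum_i\alpha_if_i$ is convex in $(f_i)\in[-C,C]^\nu$, so it is largest at a vertex. At a vertex, the sum is $2C$ times the total of a sample drawn without replacement from the $\alpha_i$. By (F3), its fourth moment is at most a constant times $(\sum_i\alpha_i^2)^2$.

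Therefore $\mathbb E(\sum_i\alpha_if_i)^4\le C\nu^2\le CN$. The normalized third moments total at most $CJN^{-3/2}N^{3/4}\le CN^{-1/4}$.

(b) Markov's inequality gives $\mathbb P(\max_{b,i}M_i^{(b)}>\epsilon\sqrt N)\le CB/(\epsilon^4N)$. By (S.6) and Lemma 2, the conditional mean of the displayed average tends to $\mathbb E\{D\phi(3p^{-2}-1)/2\}$, which is the stated limit. Its conditional variance is at most $CN^{-2}\sum_jn_j^2=O(N^{-1/2})$. Chebyshev's inequality and a union bound finish the proof. ∎

### Proof of Theorem 2

Condition on the selection sample. Since $p\ge\eta$, the squared $L^2$ error of $\hat m_k$ is at most $\mathcal E_k/\eta$. By passing to almost surely convergent subsequences, we may treat $f_N=\hat m_k$ as a nonrandom sequence converging to $m_k$.

Put $\varepsilon_i=Y_i-m_k(X_i)$. Admissibility gives $\mathbb E\,m_k=\mu$, and
$$\sqrt N(\hat\mu_{k,B}-\mu)=N^{-1/2}\sum_i\{m_k(X_i)-\mu\}+I^{(\hat b)}(m_k)+N^{-1/2}\sum_iM_i^{(\hat b)}\varepsilon_i.\tag{S.7}$$
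Condition further on all $(X_{S_k,i},W_i)$ and all uniform variables. This fixes $\hat b$, the weights and the first two terms of (S.7). The $\varepsilon_i$ with $D_i=1$ are independent and centered, with bounded moments of order $2+\gamma$. By Lemma 3(b),
$$N^{-1-\gamma/2}\sum_i(M_i^{(\hat b)})^{2+\gamma}\to_p0,$$
and the conditional variance of the last term of (S.7) tends to $V_k-\operatorname{Var}m_k$. By Lyapunov's theorem, that term is asymptotically normal with this variance and asymptotically independent of the first two terms.

**Part (i).** Apply Lemmas 2 and 3(a) to $m_k-f_N$, whose limit is zero. This gives $I^{(b)}(m_k)-I^{(b)}(f_N)=o_p(1)$ for each $b$.

The summands in Lemma 2 have mean zero given $X_{S_k}$, so they are uncorrelated with $m_k$. By the central limit theorem, Lemma 3(a) and (F4), the first term of (S.7), $\Lambda(f_N)$ and $\Xi^{(1)}(f_N),\dots,\Xi^{(B)}(f_N)$ converge jointly to independent centered normal variables. Their variances are $\operatorname{Var}m_k$, $\tau_{0k}^2$ and $\tau_{1k}^2$, respectively.

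If $\tau_{1k}>0$, the limiting minimizer is almost surely unique, and the continuous mapping theorem applies. If $\tau_{1k}=0$, then $r_k=0$ and $\tau_{0k}=0$, so all imbalances are $o_p(1)$.

**Part (ii).** By (S.7), it suffices to show that $I^{(\hat b)}(m_k)=o_p(1)$. Write $\Lambda=\Lambda(f_N)$, $\Xi_1=\Xi^{(1)}(f_N)$ and $\Xi_2=\Xi^{(1)}(m_k-f_N)$. The conditional variances $\varsigma_1$ and $\varsigma_2$ of $\Xi_1$ and $\Xi_2$ tend in probability to $\tau_{1k}^2$ and $0$.

Condition on $\mathcal D$, and work on the event where $|\Lambda|\le H_0$ and $\varsigma_1\in[\tau_{1k}^2/2,\,2\tau_{1k}^2]$. Fix $H,\epsilon>0$ and put $t=H/B$. For smooth cutoffs at scale $t$, the error in (F4) is $O(t^{-3}N^{-1/4})=o(1/B)$. Hence, for some $c'>0$ depending only on $H_0$ and $\tau_{1k}$,
$$\mathbb P(|\Lambda+\Xi_1|\le t)\ge\mathbb P(|\Lambda+\tilde\Xi_1|\le t/2)-o(1/B)\ge c't-o(1/B).$$
By independence over $b$,
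$$\mathbb P\{|I^{(\hat b)}(f_N)|>t\}\le e^{-c'H}+o(1).$$

For the Gaussian pair, $\mathbb E(\tilde\Xi_2^2\mid\tilde\Xi_1=z)\le\varsigma_2(1+z^2/\varsigma_1)$. Therefore
$$\mathbb P(|\Lambda+\Xi_1|\le t,\ |\Xi_2|>\epsilon)\le\mathbb P(|\Lambda+\tilde\Xi_1|\le2t,\ |\tilde\Xi_2|>\epsilon/2)+o(1/B)\le\frac{Ct\varsigma_2}{\epsilon^2}+o(1/B).$$
A union bound over $b$ now gives
$$\mathbb P\big\{|I^{(\hat b)}(f_N)|>t\ \text{ or }\ |\Xi^{(\hat b)}(m_k-f_N)|>\epsilon\big\}\le e^{-c'H}+CH\varsigma_2/\epsilon^2+o(1).$$
Let $N$, then $H$, then $H_0$ tend to infinity. Both $I^{(\hat b)}(f_N)$ and $\Xi^{(\hat b)}(m_k-f_N)$ are $o_p(1)$. Lemma 2 gives $\Lambda(m_k-f_N)=o_p(1)$. These three terms sum to $I^{(\hat b)}(m_k)$.

**Part (iii).** The choice $\hat k$ depends only on the selection sample. By Theorem 1(i), it lies in $\mathscr G$ with probability tending to one. Every $k\in\mathscr G$ has $p_k=p_*$ and $m_k=m$, and hence $V_k=V_*$ and $\tau_{1k}=\tau_{1*}$.

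The conditional limit in part (ii) is thus the same for these finitely many candidates, which gives the first claim. Minimality of $V_*$ follows from (3), and $\hat V_k\to_pV_k$ was shown in the proof of Theorem 1.

For two levels, use (S.7) in each arm. The middle terms are $o_p(1)$. Because $m_{\hat k}=m$, the residuals are centered given all $(X_i,W_i)$ and all uniform variables. The two residual sums involve disjoint units, so they are conditionally independent.

Lemma 3(b) with $\phi=\sigma^2$ and Lyapunov's theorem give these sums independent normal limits, with variance $V_*-\operatorname{Var}m$ in each arm. The difference of the first terms contributes $\operatorname{Var}\{m(w,X)-m(w',X)\}$. Adding the three variances gives the stated formula. ∎
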